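# Five Points per Curve: Minimax Rates and Root-$n$ Inference for Functional Response Quantile Regression under Sparse Noiseless Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study functional response quantile regression when each of $n$ curves is recorded without measurement error at a fixed number $m$ of independent uniform times. Suppose that the curves have $\gamma\ge4$ uniformly bounded derivatives, and that the conditional densities are bounded, and bounded below near the quantiles of interest. We prove that the minimax rate for the regression coefficient at an interior time is
$$n^{-\gamma/(2\gamma+1)},\quad n^{-2\gamma/(4\gamma+1)},\quad (\log n/n)^{1/2},\quad(\log\log n/n)^{1/2},\quad n^{-1/2}$$
for $m=1,2,3,4$ and $m\ge5$, respectively. Five points per curve are therefore necessary and sufficient for the parametric rate. The coefficient functions need not be differentiable. With six points, five derivatives and continuous densities, our estimator converges at rate $n^{-1/2}$ to a continuous centered Gaussian process indexed by interior times and quantile levels. This yields asymptotically exact simultaneous confidence bands and a global test.

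*Key words and phrases:* Control variate, Minimax rate, Simultaneous confidence band, Sparse functional data, Weak convergence.

## 1. Introduction

Functional responses are often recorded at only a few times, which differ from subject to subject. Quantile regression (Koenker and Bassett, 1978) describes how covariates act on the distribution of such a response. For a curve $y_i$ on $[0,1]$ and a covariate $x_i\in\mathbb R^p$, the functional response quantile regression model is
$$Q_{y_i(s)}(\tau\mid x_i)=x_i^{\mathrm T}\beta(s,\tau)\qquad(i=1,\dots,n).\tag{1.1}$$

Root-$n$ theory for (1.1) has been developed for dense designs. Zhou et al. (2023) studied a local linear estimator on a common grid of $m\to\infty$ points, with twice differentiable coefficient functions. They presented a Gaussian limit in $(s,\tau)$, a global test and simultaneous confidence bands (SCBs). They left open the construction of SCBs for sparse and irregular designs. Liu et al. (2020) attained the rate $n^{-1/2}$ on a common grid with $m\gtrsim n^{1/(2r)}$, where $r$ is the smoothness of the coefficients.

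For bounded $m$, the standard theory gives nonparametric rates that do not depend on $m$. This is so for the quantile estimators of Wang et al. (2009), and for the bands for a mean in Ma et al. (2012) and Zheng et al. (2014). For the mean of noisy curves, Cai and Yuan (2011) proved that $(nm)^{-r/(2r+1)}+n^{-1/2}$ is optimal; see also Kassi and Patilea (2025). In that literature, within-curve dependence affects constants but not rates (Lin and Carroll, 2000; Wang, 2003).

We show that the picture is different when the curves are smooth and are recorded exactly. The difficulty is that smooth curves need not have smooth quantiles. For example, with equal probabilities, let $y(s)=U+s-1/2$ or $y(s)\equiv V$, where $U$ and $V$ are uniform on $[0,1]$ and $[-1,1]$. Every curve is a straight line, yet the first quartile is $\frac23\min(s-\frac12,0)$. Nor can individual curves be reconstructed from a bounded number of points.

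This paper makes three contributions. First, we construct an almost unbiased estimator of the indicator $1\{y(s)\le u\}$ from a few randomly timed values of $y$, and use it to estimate $\beta$. Second, we prove matching lower bounds for every $m$, including the logarithmic factors. Each of the first five observations improves the rate, and no finite number of derivatives makes four observations enough for the rate $n^{-1/2}$. Third, for six points per curve we prove a uniform Bahadur representation and weak convergence with no bias term. This solves the sparse SCB problem for smooth noiseless curves under a uniform random design.

Several of our tools are borrowed. Smoothed indicators in quantile regression appear in Horowitz (1998). Telescoping over resolutions comes from multilevel Monte Carlo (Giles et al., 2015; Rhee and Glynn, 2015). Interpolants are classical control variates (Novak, 1988), and Kassi and Patilea (2025) use control variates for functional means. Windows whose width depends on frequency are familiar from curvelets (Candès and Donoho, 2004). To our knowledge, the rates, the estimator and the lower bound for $m=4$ are new.

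## 2. Estimation procedure

### 2.1 Assumptions

We observe $x_i$ and the pairs $\{S_{ik},y_i(S_{ik})\}$, $k=1,\dots,m$. We estimate $\beta$ on $\mathcal S\times\mathcal T$, where $\mathcal S=[a,1-a]$ with $0<a<1/2$, and $\mathcal T\subset(0,1)$ is a compact interval. The times are independent and uniform. The curves satisfy $\|y\|_\gamma:=\max_{0\le k\le\gamma}\sup|y^{(k)}|\le L$, for an integer $\gamma\ge2$ and a known $L\ge1$. The full conditions are listed in Section 4. We omit the subscript $i$ when describing one subject.

### 2.2 Estimating an indicator from one curve

Let $\varphi$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Phi(v)=\int_{-\infty}^v\varphi$ and $B_j=2^{-j}$, and define
$$\psi_0=\Phi,\qquad\psi_j(v)=\Phi(v/B_j)-\Phi(v/B_{j-1})\quad(j\ge1).$$
Then $\sum_{j\le J}\psi_j\{u-y(s)\}=\Phi[\{u-y(s)\}/B_J]$ approximates $1\{y(s)\le u\}$. We estimate each term separately.

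Fix $s\in\mathcal S$ and a smooth probability density $W$ supported in $(1/2,1)$. Let
$$K_r(t)=r^{-1}\varphi\{(t-s)/r\},\qquad D_r=K_{r/2}-K_r,\qquad W_r(t)=r^{-1}W\{(t-s)/r\}.$$
The construction rests on an exact identity. If $\ell$ is affine and $|\ell'|r\le B_j/2$, then
$$\int_{\mathbb R}K_r(t)\psi_j\{u-\ell(t)\}\,dt=\psi_j\{u-\ell(s)\}.\tag{2.1}$$
Indeed, the $u$-derivatives of the two sides agree by Fourier inversion, because $\widehat{\psi_j'}$ is supported in $[-2/B_j,2/B_j]$. Both sides vanish at $u=-\infty$.

Given a curve $z$ and a level $j$, put $g(t)=\psi_j\{u-z(t)\}$. For $k=2,3$, let $\ell$ be the polynomial of degree $k-2$ that interpolates $z$ at $S_2,\dots,S_k$, and put $g^*(t)=\psi_j\{u-\ell(t)\}$. For $r\le a$, define
$$V^{(1)}_r=K_r(S_1)g(S_1),$$
$$V^{(k)}_r=\prod_{i=2}^kW_r(S_i)\Big[D_r(S_1)\{g(S_1)-g^*(S_1)\}+\int_0^1D_rg^*\Big],$$
$$U^{(k)}_{r,l}=V^{(1)}_r+\sum_{i=0}^{l-1}V^{(k)}_{2^{-i}r}.$$
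Write $E_S$ for expectation over the times, and $A_rg=\int_0^1K_rg$. Then $E_SV^{(1)}_r=A_rg$ and $E_SV_r^{(k)}=A_{r/2}g-A_rg$, so
$$E_SU^{(k)}_{r,l}=A_{2^{-l}r}\,g.\tag{2.2}$$
At most one of the $l$ correction terms is nonzero, because their weights have disjoint supports.

### 2.3 Choice of scales

Given a resolution $\epsilon$, let $J=\lfloor\log_2(1/\epsilon)\rfloor$ and $c_*=a/(2L)$. Our estimator of the indicator is $\hat I(u,s)=\sum_{j=0}^JI_j$, with $I_j$ defined as follows.

*One or two points.* Let $h=n^{-1/(2\gamma+1)}$ if $m=1$, and $h=n^{-2/(4\gamma+1)}$ if $m=2$. Put $\epsilon=h^\gamma$ and $B_*=h^{(m-1)/2}$. Take $z=y$ and $I_j=U^{(2)}_{r,l}$, where
$$(r,l)=\begin{cases}\big(c_*h(B_j/B_*)^{1-1/(4\gamma)},\ 0\big),&B_j\le B_*,\\ \big(c_*B_j^2,\ \lceil3\log_2(B_j/B_*)\rceil\big),&B_j>B_*.\end{cases}$$
For $m=1$ only the first case occurs, and only $S_1$ is used.

*Three or more points.* Fix an integer $0\le q\le\min(m-3,\gamma-2)$. We use $q$ points to flatten the curve. Let $z(t)$ be the value at $s$ of the polynomial that interpolates $y$ at $t,S_4,\dots,S_{q+3}$. For $q=0$, this gives $z=y$. In general, Newton's formula gives
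$$z(t)=z_0+y[S_4,\dots,S_{q+3},t]\prod_{k=1}^q(s-S_{3+k}),\qquad z(s)=y(s),\tag{2.3}$$
where brackets denote divided differences and $z_0$ does not depend on $t$. The value $z(S_k)$ is observable for $k=1,2,3$.

Let $N_j=\lfloor j/(2q)\rfloor$. For $\mathbf i\in\{0,\dots,N_j\}^q$, put
$$\lambda=2^{-(i_1+\dots+i_q)},\quad r=c_*B_j/\lambda,\quad\varrho=B_j^2/(\lambda\epsilon),\quad l=\max\{0,\lceil\tfrac34\log_2\varrho\rceil\}.$$
Note that $B_j^{1/2}\le\lambda\le1$. Define
$$I_j=(N_j+1)^{-q}\sum_{\mathbf i}\Big\{\prod_{k=1}^qW_{a2^{-i_k}}(S_{3+k})\Big\}U^{(3)}_{r,l}.\tag{2.4}$$
For $q=0$, this means $I_j=U^{(3)}_{r,l}$ with $\lambda=1$. Finally, for a sufficiently large constant $C_0$, take
$$\epsilon=\begin{cases}C_0(\log n/n)^{1/2},&q=0,\\ C_0n^{-1/2},&q=1,\\ n^{-1/2}(\log n)^{-1/4},&q\ge2.\end{cases}$$

### 2.4 Quantile regression estimation

Let $\mathcal B=\{b\in\mathbb R^p:|b|\le2L^2\}$ and
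$$\hat\Psi(b;s,\tau)=n^{-1}\sum_{i=1}^nx_i\{\hat I_i(x_i^{\mathrm T}b,s)-\tau\}.$$
The estimator $\hat\beta(s,\tau)$ is any measurable minimizer of $|\hat\Psi(b;s,\tau)|$ over $\mathcal B$. For $m\ge5$, no bandwidth has to be selected to balance bias against variance.

## 3. Inference procedure

Here $m\ge6$ and $q=3$. Let $\hat\Gamma(s,\tau)$ be the matrix with $k$th column $n^{1/4}\{\hat\Psi(\hat\beta+n^{-1/4}\mathbf e_k)-\hat\Psi(\hat\beta)\}$, where $\mathbf e_k$ is the $k$th unit vector. Draw one independent random sign $\varsigma_i$ per subject, and put
$$\mathbb G^*(s,\tau)=\hat\Gamma(s,\tau)^{-1}n^{-1/2}\sum_{i=1}^n\varsigma_ix_i\big[\tau-\hat I_i\{x_i^{\mathrm T}\hat\beta(s,\tau),s\}\big].$$

### 3.1 Global test statistic

Let $\mathbf C$ be a nonzero matrix and $\mathbf c$ a continuous function. To test $\mathbf C\beta=\mathbf c$ on $\mathcal S\times\mathcal T$, use $T_n=n\iint|\mathbf C\hat\beta-\mathbf c|^2\,ds\,d\tau$. Reject when $T_n$ exceeds the conditional $1-\alpha$ quantile of $\iint|\mathbf C\mathbb G^*|^2\,ds\,d\tau$.

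### 3.2 SCBs

Let $\hat C_k(\alpha)$ be the conditional $1-\alpha$ quantile of $\sup_{\mathcal S\times\mathcal T}|\mathbb G^*_k|$. The band for the $k$th coefficient is $\hat\beta_k(s,\tau)\pm n^{-1/2}\hat C_k(\alpha)$.

## 4. Theoretical properties

Let $F(u\mid x,s)$ and $f(u\mid x,s)$ be the conditional distribution function and density of $y(s)$. We use the following conditions.

**(C1)** The pairs $(x_i,y_i)$ are independent and identically distributed. The $S_{ik}$ are independent, uniform on $[0,1]$, and independent of these pairs.

**(C2)** Almost surely, $\|y\|_\gamma\le L$ and $|x|\le L$. The eigenvalues of $E(xx^{\mathrm T})$ are at least $1/L$.

**(C3)** For $(s,\tau)\in\mathcal S\times\mathcal T$, model (1.1) holds and $f(\cdot\mid x,s)\le L$. Moreover, $f(u\mid x,s)\ge1/L$ whenever $|u-x^{\mathrm T}\beta(s,\tau)|\le1/L$.

**(C4)** The map $u\mapsto f(u\mid x,s)$ is continuous at $x^{\mathrm T}\beta(s,\tau)$, uniformly in $(x,s,\tau)$.

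Let $\mathcal P$ be the class of laws of $(x,y)$ that satisfy (C2) and (C3). Define $\rho_{n,m}$ by the following table.

| $m$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $\rho_{n,m}$ | $n^{-\gamma/(2\gamma+1)}$ | $n^{-2\gamma/(4\gamma+1)}$ | $(\log n/n)^{1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-1/2}$ |
| required $\gamma$ | $\ge2$ | $\ge2$ | $\ge2$ | $\ge3$ | $\ge4$ |

**Theorem 1.** *Assume (C1). Let $\gamma$ be an integer in the range shown, and let $L\ge L_0(\gamma,p,\mathcal T)$. For $m\ge3$, take $q=\min(m,5)-3$. There are constants $0<c<C$ such that, for all large $n$ and every $(s,\tau)\in\mathcal S\times\mathcal T$,*
$$c\rho_{n,m}^2\le\inf_{\tilde\beta}\sup_{\mathcal P}E|\tilde\beta-\beta(s,\tau)|^2\le\sup_{\mathcal P}E|\hat\beta(s,\tau)-\beta(s,\tau)|^2\le C\rho_{n,m}^2,$$
*where the infimum is over all estimators.*

**Remark 1.** The logarithms have a common source. Estimating the $j$th piece of the indicator costs a variance of order $j^{-q}/n$, and there are about $\log n$ nearly uncorrelated pieces. The sum $\sum_jj^{-q}$ first converges at $q=2$, that is, at $m=5$.

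**Remark 2.** The case $m=1$ is cross-sectional. Even then, the quantile curve can be estimated as if it had $\gamma$ derivatives, although it may have corners.

Put $\Gamma(s,\tau)=E[xx^{\mathrm T}f\{x^{\mathrm T}\beta(s,\tau)\mid x,s\}]$.

**Theorem 2.** *Assume (C1)–(C4), with $m\ge6$, $\gamma\ge5$ and $q=3$.*

*(a) (Uniform Bahadur representation) Uniformly on $\mathcal S\times\mathcal T$,*
$$n^{1/2}(\hat\beta-\beta)=\Gamma^{-1}n^{-1/2}\sum_{i=1}^nx_i\{\tau-\hat I_i(x_i^{\mathrm T}\beta,s)\}+o_p(1).$$

*(b) (Weak convergence) For each $(s,\tau)$, the variable $\Gamma^{-1}x\{\tau-\hat I(x^{\mathrm T}\beta,s)\}$ has an $L^2$ limit $\phi(s,\tau)$. The process $n^{1/2}(\hat\beta-\beta)$ converges weakly in $\ell^\infty(\mathcal S\times\mathcal T)^p$ to a continuous centered Gaussian process $\mathbb G$ with covariance $E\{\phi(s,\tau)\phi(t,\iota)^{\mathrm T}\}$.*

**Theorem 3.** *Under the conditions of Theorem 2, $\mathbb G^*$ converges weakly to $\mathbb G$, conditionally on the data and in probability. For $0<\alpha<1$, the band of Section 3.2 has limiting simultaneous coverage $1-\alpha$. The test of Section 3.1 has limiting size $\alpha$ and is consistent against fixed alternatives.*

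The proofs are given in the Supplementary Material below.

## 5. Discussion

For smooth curves recorded exactly, root-$n$ quantile regression does not require a growing number of observations per curve. It requires five.

The assumptions matter. The corrections use differences between nearby observations, so our results do not cover additive measurement error, which the conditions of Zhou et al. (2023) do not aim to exclude. We also use a known design density, interior times and an almost sure bound on the derivatives. The theory is asymptotic, and we have not optimized constants or examined finite-sample performance. We do not know whether five points suffice in Theorem 2.

## Supplementary Material

Constants $c$ and $C$ may depend on $a,\gamma,p,L,\mathcal T$ and the fixed kernels. Throughout, $|u|\le2L^3$, and $u$ may depend on $x$. Put
$$\omega_j=\{1+|u-y(s)|/B_j\}^{-2}.$$
By (C3), $E(\omega_j\mid x)\le2LB_j$. We repeatedly use
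$$\sum_{j,k}(v_jv_k)^{1/2}2^{-|j-k|/2}\le C\sum_jv_j\qquad(v_j\ge0).\tag{S1}$$

### S1. The building blocks

**Lemma 1.** *Let $B=B_j\le\lambda\le1$ and $r\le c_*B/\lambda$. Suppose that $z(s)=y(s)$ and $|z'|,|z''|\le L\lambda$. Then:*

*(a) $|V_r^{(1)}|\le C/r$ and $E_S(V_r^{(1)})^2\le C\omega_j^2/r$.*

*(b) For $k=2,3$, $|V_r^{(k)}|\le C\lambda/(rB)$ and $E_S(V_r^{(k)})^2\le C\omega_j^2\lambda^2r^{k-2}/B^2$.*

*(c) $|A_rg-g(s)|\le C\omega_j\lambda r^2/B$.*

*(d) If $z=y$ and $\lambda=1$, then $|A_rg-g(s)|\le C\omega_j\{r^\gamma/B+(r/B)^{4\gamma}\}$.*

*Bounds (a) and (b) also hold for $B\,\partial_uV_r^{(k)}$.*

*Proof.* Put $\tilde t=1+|t-s|/r$. Then $|K_r(t)|+|D_r(t)|\le C_Ar^{-1}\tilde t^{-A}$ for every $A$. Since $\lambda r\le B$,
$$|\psi_j^{(i)}(u-w)|\le C_iB^{-i}\omega_j\tilde t^{\,2}\quad\text{whenever }|w-y(s)|\le C\lambda r\tilde t.\tag{S2}$$
For $j\ge1$, this holds because $\psi_j(B\,\cdot)$ is a fixed Schwartz function. For $j=0$, it holds because $\omega_0\ge c$. Taking $w=z(t)$ gives (a).

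For (b), the weights vanish unless $S_2,\dots,S_k$ lie within $r$ of $s$. In that case $|\ell'|\le L\lambda$, and (S2) applies to $\ell(t)$ for all real $t$. On $[0,1]$, the interpolation error satisfies $|z(t)-\ell(t)|\le C\lambda(r\tilde t)^{k-1}$. Hence
$$|g(t)-g^*(t)|\le C\omega_j\lambda r^{k-1}B^{-1}\tilde t^{\,4}.$$
By (2.1), $\int_{\mathbb R}D_rg^*=0$. Therefore
$$\Big|\int_0^1D_rg^*\Big|\le\int_{|t-s|\ge a}|D_rg^*|\le C\omega_jr^2\le C\omega_j\lambda r^{k-1}/B.$$
Together with $W_r\le C/r$ and $\int W_r=1$, these bounds give (b). Differentiation in $u$ replaces $\psi_j$ by $\psi_j'$, to which the same argument applies.

For (c), let $\ell$ be the tangent line to $z$ at $s$. Replacing $z$ by $\ell$ in $A_rg$ costs at most $C\omega_j\lambda r^2/B$. Extending the integral to $\mathbb R$ costs at most $C\omega_jr^2$. The resulting integral is $g(s)$, by (2.1).

For (d), let $P$ be the Taylor polynomial of $y$ at $s$, of degree $\gamma-1$. Replacing $y$ by $P$ costs at most $C\omega_jr^\gamma/B$. By (S2), the $i$th derivative of $\psi_j\{u-P(t)\}$ is at most $C_iB^{-i}\omega_j\tilde t^{\,2}$ on $[0,1]$. Expand this function about $s$ with a remainder of order $4\gamma$. All moments of $\varphi$ of positive order vanish, and restricting the moments of $K_r$ to $[0,1]$ changes them by $O(r^{4\gamma})$. The remaining error is thus at most $C\omega_j(r/B)^{4\gamma}$. ∎

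For $m\ge3$, define
$$v_j=(1+j)^{-q},\qquad e_j=v_j\min(\epsilon^{-3/4}B_j^{-1/2},\epsilon^{-1})\,1(B_j>\epsilon^{2/3}).$$
For $m\le2$, define
$$(v_j,e_j)=\begin{cases}\big((B_*/h)(B_j/B_*)^{1/(4\gamma)},\ 0\big),&B_j\le B_*,\\ \big(\{1+\log(B_j/B_*)\}/B_j,\ h^{-3/2}\big),&B_j>B_*.\end{cases}$$

**Lemma 2.** *Under (C1)–(C3):*

*(a) $E_SI_j^2\le Cv_j\omega_j^2/B_j$ and $|I_j|\le C(v_j/B_j+e_j)$. The same bounds hold for $B_j\partial_uI_j$.*

*(b) $E(\hat I^2\mid x)\le C\sum_{j\le J}v_j$.*

*(c) $|E(\hat I\mid x)-F(u\mid x,s)|\le C\epsilon$.*

*Proof.* (a) Let $m\le2$. If $B_j\le B_*$, then $r/B_j\le c_*h^{1/2}\epsilon^{-1/(4\gamma)}=c_*h^{1/4}$. Lemma 1(a) applies, and $1/r\asymp v_j/B_j$. If $B_j>B_*$, the final bandwidth is $2^{-l}r\asymp hB_*/B_j$. Each of the $l$ corrections has second moment at most $C\omega_j^2/B_j^2$ and absolute value at most $Ch^{-3/2}$. Their supports are disjoint, so (a) follows.

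Now let $m\ge3$. At most one weight in (2.4) is nonzero. That weight is at most $C/\lambda$ and integrates to one. On its support, (2.3) gives $|z'|,|z''|\le L\lambda$, because the $k$th derivative of $y[S_4,\dots,S_{q+3},t]$ is at most $k!L/(q+k)!$ for $k\le2$.

Write $I_j=\sum_{l\ge0}I_{jl}$, where $I_{j0}$ collects the terms $V^{(1)}_r$ and $I_{jl}$ collects the $l$th corrections. Lemma 1 gives
$$E_SI_{jl}^2\le C(N_j+1)^{-2q}\sum_{\mathbf i}\lambda^{-1}\,\frac{2^{-l}\lambda\omega_j^2}{B_j}\le C\,\frac{2^{-l}v_j\omega_j^2}{B_j},\tag{S3}$$
and $|I_{j0}|\le Cv_j/B_j$. Corrections occur only if $\varrho>1$, which implies $B_j>\epsilon^{2/3}$. In that case,
$$\sum_{l\ge1}|I_{jl}|\le Cv_j\varrho^{3/4}\lambda/B_j^2=Cv_j\varrho^{-1/4}/\epsilon\le Ce_j,$$
where we used $\varrho\ge\max(1,B_j^2/\epsilon)$. This proves (a).

(b) For $k\ge j$, the Cauchy–Schwarz inequality for $E_S$ gives
$$E(|I_jI_k|\mid x)\le C\Big(\frac{v_jv_k}{B_jB_k}\Big)^{1/2}E(\omega_k\mid x)\le C(v_jv_k)^{1/2}2^{-(k-j)/2}.$$
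Now apply (S1).

(c) The conditional mean of $\Phi[\{u-y(s)\}/B_J]$ is $\int\varphi(v)F(u-B_Jv\mid x,s)\,dv$. This differs from $F(u\mid x,s)$ by at most $C\epsilon$. It remains to sum the errors $|E_SI_j-\psi_j\{u-y(s)\}|$ in conditional mean, using (2.2).

For $m\le2$, the final bandwidth $r_j$ satisfies $r_j/B_j\le Ch^{1/4}$. It is $O(h)$ at $B_j\asymp B_*$ and decreases geometrically on either side. By Lemma 1(d), the sum is at most $C\sum_j(r_j^\gamma+B_jh^\gamma)\le Ch^\gamma$.

For $m\ge3$, Lemma 1(c) bounds the $j$th error by the average over $\mathbf i$ of
$$C4^{-l}B_j^2/\lambda\le C\epsilon\min(\varrho,\varrho^{-1/2}).$$
For $q=0$, these bounds sum to $O(\epsilon)$, because $\varrho=4^{-j}/\epsilon$. For $q\ge1$, we have $B_j^2/\epsilon\le\varrho\le B_j^{3/2}/\epsilon$. Thus the levels $j\le J/2$ and $j\ge2J/3$ give geometric sums of order $\epsilon$. For each remaining level, averaging over $i_1$ gives $O(\epsilon/N_j)=O(\epsilon/J)$. ∎

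### S2. Proof of the upper bound in Theorem 1

*Step 1: identification.* By (C2) and (C3), $|x^{\mathrm T}\beta|\le L$ almost surely, so $|\beta|\le L^2$. Put $\Psi(b)=E[x\{F(x^{\mathrm T}b\mid x,s)-\tau\}]$. For $b\in\mathcal B$, we have $|x^{\mathrm T}(b-\beta)|\le3L^3$. Hence (C3) gives
$$|F(x^{\mathrm T}b\mid x,s)-\tau|\ge|x^{\mathrm T}(b-\beta)|/(3L^5).$$
Multiplying $\Psi(b)$ by $(b-\beta)^{\mathrm T}$ and using the monotonicity of $F$, we obtain
$$|\Psi(b)|\ge c_0|b-\beta|,\qquad c_0=1/(3L^6).\tag{S4}$$

*Step 2: the gradient of the error.* Put $Z_n=\hat\Psi-E\hat\Psi$ and $\chi_j=B_j^{-1}(v_j\log n/n)^{1/2}$.

The divided differences of $y$ that enter $z$ and $\ell$ are bounded. Thus each $\partial_uI_j$ is Lipschitz in $(u,s)$, with a constant polynomial in $n$. Apply Bernstein's inequality, with the bounds of Lemma 2(a), on a grid of polynomial size. With probability at least $1-n^{-2}$,
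$$\sup_{b,s}\|\nabla_bZ_n\|\le C\sum_{j\le J}\Big(\chi_j+\chi_j^2+\frac{e_j\log n}{nB_j}\Big)+n^{-1}.\tag{S5}$$

For $m\le2$, we have $B_*/h=n\epsilon^2$, so $\sum_j\chi_j\le C(\log n)^{1/2}(\epsilon/B_*)^{1/(8\gamma)}\to0$. The terms involving $e_j$ sum to $O(h^{-2}\log n/n)=o(1)$.

For $m\ge3$, we have $\sum_j\chi_j\le C\epsilon^{-1}(J^{-q}\log n/n)^{1/2}$. This is $O(1/C_0)$ for $q\le1$ and $o(1)$ for $q\ge2$. The terms involving $e_j$ sum to $O(\epsilon^{-5/3}\log n/n)=o(1)$.

Hence (S5) is at most $c_0/2$ when $C_0$ and $n$ are large.

*Step 3: the risk.* On the event in Step 2, (S4) and Lemma 2(c) give
$$|\hat\Psi(b)-\hat\Psi(\beta)|\ge c_0|b-\beta|/2-C\epsilon\qquad(b\in\mathcal B).$$
Since $|\hat\Psi(\hat\beta)|\le|\hat\Psi(\beta)|$,
$$|\hat\beta-\beta|\le C\{|\hat\Psi(\beta)|+\epsilon\}\quad\text{for all }(s,\tau).\tag{S6}$$
Off this event, $|\hat\beta-\beta|$ is bounded. Lemma 2 therefore yields
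$$E|\hat\beta-\beta|^2\le C\Big\{\epsilon^2+n^{-1}\Big(1+\sum_{j\le J}v_j\Big)\Big\}.$$
The sum is $O(n\epsilon^2)$ for $m\le2$. It is $O(\log n)$, $O(\log\log n)$ and $O(1)$ for $q=0,1,2$, respectively. ∎

### S3. Proof of the lower bound in Theorem 1

Let $x$ consist of a one followed by independent random signs, and let $x$ be independent of $y$. The intercept is then the $\tau$th quantile of $y(s)$.

We use the following form of Le Cam's bound (Tsybakov, 2009, Theorem 2.2). If two laws for one subject have $\chi^2$ divergence $O(1/n)$, the minimax mean squared error is at least a constant times the squared difference of their parameters.

For $m\ge5$, take constant curves whose value has density $\frac12[1+\vartheta\{\tau-1(u\le2\tau-1)\}]$ on $[-1,1]$, with $\vartheta=0$ or $n^{-1/2}$. This gives the lower bound $c/n$.

Now let $m\le4$, and move the time origin to $s$. Almost surely, the times $T=(t_1,\dots,t_m)$ are distinct and nonzero. Order them so that $d_k=|t_k|$ is increasing. Given $T$, the data are equivalent to the coefficient vector of the interpolating polynomial of degree $m-1$.

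For $\xi=(\xi_0,\xi')\in\mathbb R^m$, let $\mu$ be the signed measure on $T$ whose moments of orders $0,\dots,m-1$ are $\xi_0,\dots,\xi_{m-1}$. Then $\langle\mu,y\rangle$ is the inner product of $\xi$ with that coefficient vector. In particular, $|\langle\mu,y\rangle|\le C|\xi|\,\|y\|_{m-1}$. For a signed measure $\nu$ on curves, put
$$\hat\nu=\hat\nu(T,\xi)=\int e^{\mathrm i\langle\mu,y\rangle}\,\nu(dy).$$
Let $c_1=\frac12\min_{\tau\in\mathcal T}\min(\tau,1-\tau)$.

**Lemma 3.** *Fix $L_1\ge1$. Let $\nu=\sum_j\nu_j$ be a finite sum of signed measures on $\{\|y\|_\gamma\le L_1\}$. Suppose that $\nu$ has total mass zero and total variation at most $c_1$, and that each $y(t)$ has a density at most $L_1$ under $|\nu|$. Suppose also that*
$$E_T\int|\hat\nu_j|^2\,d\xi'\le w_jB_j(1+B_j|\xi_0|)^{-4},\qquad\sum_jw_j=O(1/n).\tag{S7}$$
*Then, for $L$ large, the minimax risk is at least $c\,[\nu\{y(0)\le0\}]^2$.*

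*Proof.* Let $P_0$ be the law of a polynomial of degree $m-1$ with independent coefficients, uniform on $[-L_2,L_2]$. Choose $L_2\ge L_1+2$ so that this cube contains the interpolation coefficients of every curve with $\|y\|_\gamma\le L_1$.

Put $P_\pm=c_1P_0+\nu^\pm+\Pi$, where $\nu^\pm$ are the positive and negative parts of $\nu$. The measure $\Pi$ is carried by constant curves and is uniform on each of $[-1,0]$ and $(0,1]$. Its two masses are chosen so that $P_\pm$ are probability measures and $P_-\{y(0)\le0\}=\tau$. They are nonnegative by the choice of $c_1$.

Under either law, all quantiles with levels in $\mathcal T$ lie in $[-L_1,L_1]$. The marginal densities are bounded, and the component $c_1P_0$ bounds them below on $[-L_1-1,L_1+1]$. Thus $P_\pm\in\mathcal P$ for large $L$. Their $\tau$th quantiles at time zero differ by at least $|\nu\{y(0)\le0\}|/L$.

Given $T$, the law of the coefficient vector under $P_-$ dominates a constant multiple of Lebesgue measure on the cube. By Plancherel's theorem, the $\chi^2$ divergence is therefore at most $CE_T\int|\hat\nu|^2d\xi$. For $k\ge j$, (S7) and the Cauchy–Schwarz inequality give
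$$E_T\int|\hat\nu_j\hat\nu_k|\,d\xi\le2(w_jw_k)^{1/2}(B_k/B_j)^{1/2}.$$
By (S1), the divergence is $O(1/n)$. ∎

Let $\kappa(v)\propto\exp\{-1/(1-v^2)\}$ be a probability density on $(-1,1)$. Let $\Pi_B$ be the law of the polynomial $B\eta_0+\sum_{k=1}^{m-1}\eta_kt^k$, where the $\eta_k$ are independent with density $\kappa$. Then
$$\hat\Pi_B=\hat\kappa(B\xi_0)\prod_{k\ge1}\hat\kappa(\xi_k).$$
This decays faster than any power of $\langle\xi\rangle:=1+B|\xi_0|+|\xi'|$. Write $\mathsf D_\phi$ for the point mass at a curve $\phi$, and $*$ for convolution of measures on curves.

#### One, two or three points

For $0<g\le1$, let $\phi_g(t)=\kappa(t/g)/\kappa(0)$. We claim that
$$|\phi_g[t_1,\dots,t_k]|\le C\,1(d_1\le g)\prod_{i=2}^k(d_i\vee g)^{-1}.$$
The left side vanishes if $d_1>g$. If $d_k\le2g$, the claim follows from the mean value theorem for divided differences. If $d_k>2g$, the divided difference equals that of $\phi_g(t)/(t-t_k)$ at $t_1,\dots,t_{k-1}$. This function has the same support as $\phi_g$, and its $i$th derivative is at most $C_ig^{-i}/d_k$. Induction on $k$ proves the claim.

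We also have $|\langle\mu,\prod_{i<k}(t-t_i)\rangle|\le|\xi_0|\prod_{i<k}d_i+C|\xi'|$. Newton's formula now gives
$$|\langle\mu,\phi_g\rangle|\le C\,1(d_1\le g)\Big\{|\xi_0|+|\xi'|\prod_{i=2}^m(d_i\vee g)^{-1}\Big\},$$
and hence
$$E_T\langle\mu,\phi_g\rangle^2\le C(g\xi_0^2+g^{2-m}|\xi'|^2).$$

For $B=B_j\ge g^\gamma$ and $b>0$, put
$$\nu_j=bB\,(\mathsf D_0-\mathsf D_{g^\gamma\phi_g})*\Pi_B.$$
Its curves have bounded $\gamma$-norm. Its total variation, and the marginal densities of $|\nu_j|$, are $O(b)$. Since $\kappa$ is even and decreasing on $[0,1]$, we have $\nu_j\{y(0)\le0\}\ge bg^\gamma/2$. The inequality $|1-e^{\mathrm iv}|\le|v|$ shows that the first bound in (S7) holds with
$$w_j=C(bg^\gamma)^2(g/B+Bg^{2-m}).$$

For $m=1,2$, use a single level, with $g=h$, $B\asymp B_*$ and $b$ a small constant. Then $w_j\asymp h^{2\gamma+1}/B_*=1/n$. Lemma 3 gives the lower bound $ch^{2\gamma}$.

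For $m=3$, use the levels $j=1,\dots,N$, where $N=\lfloor\log_2n/(4\gamma)\rfloor$. Take $g=B_j$ and $b=b_j=(nN)^{-1/2}B_j^{-\gamma}$. Then $\sum_jb_j\to0$, $\sum_jw_j=O(1/n)$ and $\nu\{y(0)\le0\}\ge(N/n)^{1/2}/2$. This gives the lower bound $c\log n/n$.

#### Four points

Here the shift is replaced by a perturbation of third order. Fix $B=B_j\le1/2$. For a triple $U=(u_1,u_2,u_3)$, let $e(U)=u_1u_2u_3$ and $\Delta(U)=\prod_{i<k}(u_i-u_k)$. Define
$$\theta(U)=\frac{e(U)^{16}}{e(U)^{16}+B^{16}(B^2+u_1^2+u_2^2+u_3^2)},$$
$$H(U)=B^3\Big\{1+\frac{\Delta(U)^2\theta(U)}{6\,e(U)^2}\Big\},\qquad\Theta=\int H\,d\mu^{\otimes3}.$$
The function $H$ is smooth on $\mathbb R^3$, and $H(0)=B^3$.

**Lemma 4.** *We have*
$$|\Theta|\le C\langle\xi\rangle^3\,d_4^{-3/8}\big(1+d_1d_2d_3^{7/8}/B\big)^{-1}.$$
*Consequently, $E_T\Theta^2\le C\langle\xi\rangle^6B\log(1/B)$.*

*Proof.* Let $T_k$ be $T$ without $t_k$, and put $\pi_k(t)=\prod_{i\ne k}(t-t_i)$. The mass of $\mu$ at $t_i$ is $\langle\mu,\pi_i\rangle/\pi_i(t_i)$. Here
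$$\langle\mu,\pi_i\rangle=-e(T_i)\xi_0+R_i,$$
where $R_i$ is linear in $\xi'$ with coefficients polynomial in $T_i$. We have $\prod_{i\ne k}\pi_i(t_i)=\pi_k(t_k)\Delta(T_k)^2$ and $e(T_i)t_i=e(T_k)t_k$. Since $\Delta$ vanishes when two arguments coincide, it follows that
$$\Theta=(B\xi_0)^3+\sum_{k=1}^4\theta(T_k)\prod_{i\ne k}\frac{-B\xi_0t_k+BR_it_i/e(T_k)}{t_k-t_i}.\tag{S8}$$

Put $\bar d_k=\max_{i\ne k}d_i$ and $Y_k=|e(T_k)|/(B\bar d_k^{1/8})$. Then $Y_k\ge Y_4=d_1d_2d_3^{7/8}/B$. Moreover,
$$|\theta(T_k)|\le C\min(1,Y_k^{16}),\qquad|1-\theta(T_k)|\le C/(1+Y_k).\tag{S9}$$
For the second inequality, note that $Y_k\le1$ if $\bar d_k\le B$.

Suppose first that the times are separated, in the sense that $|t_i-t_k|\ge c\max(d_i,d_k)$ for $i\ne k$. Then $|t_k/(t_k-t_i)|\le C$. Since $d_i/\max(d_i,d_k)\le\bar d_k/d_4$, we also have
$$\Big|\frac{BR_it_i}{e(T_k)(t_k-t_i)}\Big|\le\frac{C|\xi'|\bar d_k^{7/8}}{d_4Y_k}\le\frac{C|\xi'|}{d_4^{1/8}Y_k}.$$
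Expand the products in (S8), and use $\sum_kt_k^3/\pi_k(t_k)=1$. This gives
$$|\Theta|\le C\langle\xi\rangle^3\sum_k\big\{|1-\theta(T_k)|+|\theta(T_k)|\,d_4^{-3/8}(Y_k^{-1}+Y_k^{-3})\big\}.$$
By (S9), this is the required bound.

We remove the separation assumption by the maximum principle. Replace each $t_k$ by $t_k(1+\zeta_k)$, with complex $|\zeta_k|<1/200$. Both terms in the denominator of $\theta$ then have argument less than $\pi/4$ in absolute value. Hence (S9) and the preceding calculation remain valid, with $d_k$ and $Y_k$ computed at the original real point.

For fixed $\xi$, (S8) has at most simple poles on the hyperplanes $t_i=t_k$. There the residues of the $i$th and $k$th terms cancel. Thus (S8) is holomorphic on this complex neighborhood.

Restrict it to the disc $\zeta\mapsto\{t_k(1+k\zeta)\}_{k\le4}$, $|\zeta|\le1/1000$. Each of the six coordinate differences equals $(t_i-t_k)+\zeta(it_i-kt_k)$, and
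$$|t_i-t_k|+|it_i-kt_k|\ge c\max(d_i,d_k).$$
Choose a radius in $[1/2000,1/1000]$ at distance at least $c$ from the moduli of the zeros of these six affine functions. On that circle the coordinates are separated, so the bound holds there. By the maximum principle, it holds at $\zeta=0$.

Finally, for $b=Bd_3^{-7/8}\ge B$,
$$\int_0^1\!\!\int_0^1(1+vv'/b)^{-2}\,dv\,dv'=b\log(1+1/b)\le b\log(1+1/B).$$
The function $d_3^{-7/8}d_4^{-3/4}$ is integrable on $[0,1]^2$, and $(d_1,\dots,d_4)$ has a bounded density. The second assertion follows. ∎

We now realize $\Theta$ by a signed measure on smooth curves. On $[-2,2]^3$, each derivative of $H$ is bounded by a power of $1/B$. Multiply $H$ by a smooth cutoff and expand it in a real Fourier series. On $[-1,1]^3$, this gives
$$H=\sum_k\alpha_k\,\phi_{k1}\otimes\phi_{k2}\otimes\phi_{k3},\qquad\|\phi_{ki}\|_\gamma\le1,\qquad\sum_k|\alpha_k|\le B^{-A},$$
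where $A$ depends only on $\gamma$. With $\delta=B^{A+5}$, put
$$\sigma_j=\delta^{-3}\sum_k\alpha_k\,(\mathsf D_{\delta\phi_{k1}}-\mathsf D_0)*(\mathsf D_{\delta\phi_{k2}}-\mathsf D_0)*(\mathsf D_{\delta\phi_{k3}}-\mathsf D_0)*\Pi_B.$$
This measure has mass zero, and its curves have bounded $\gamma$-norm. Its total variation, and the marginal densities of $|\sigma_j|$, are at most $CB^{-4A-16}$.

Since $|\langle\mu,\phi_{ki}\rangle|\le C\langle\xi\rangle/B$, expanding the exponentials gives
$$|\hat\sigma_j|\le(|\Theta|+CB\langle\xi\rangle^4)\,|\hat\Pi_B|.$$
By Lemma 4,
$$E_T\int|\hat\sigma_j|^2d\xi'\le CjB_j(1+B_j|\xi_0|)^{-4}.$$
At time zero, $\Pi_B$ has distribution function $v\mapsto\int_{-\infty}^{v/B}\kappa$. Expanding its third differences gives
$$\sigma_j\{y(0)\le0\}=-H(0)B^{-3}\kappa''(0)+O(\delta B^{-A-4})=2\kappa(0)+O(B_j).$$

Take $N=\lfloor\log_2n/(16A+64)\rfloor$, and put
$$\nu_j=(n\log N)^{-1/2}j^{-1}\sigma_j\qquad(j=1,\dots,N).$$
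The total variation of $\nu=\sum_j\nu_j$ and the marginal densities of $|\nu|$ are $O(n^{-1/4})$. Condition (S7) holds with $w_j=C/(jn\log N)$. Moreover, $\nu\{y(0)\le0\}\asymp(\log N/n)^{1/2}$. Lemma 3 gives the lower bound $c\log\log n/n$, which completes the proof of Theorem 1. ∎

### S4. Proofs of Theorems 2 and 3

Let $\mathbb E_n$ denote the empirical process $n^{1/2}(P_n-P)$. We use van der Vaart (1998, Lemma 19.36 and Example 19.7) in the following form. Suppose that a class of functions is indexed by a fixed bounded Euclidean set and is $\Lambda$-Lipschitz in the index. Suppose that its members have $L^2$ norm less than $\delta\le\Lambda/2$ and are bounded by $M$. Then
$$E\sup|\mathbb E_nf|\le C\big[\delta\{\log(\Lambda/\delta)\}^{1/2}+n^{-1/2}M\log(\Lambda/\delta)\big].\tag{S10}$$

*Weak convergence of the score.* Group the terms $I_{jl}$ of Lemma 2 into blocks:
$$F_k(b,s)=x\sum_{2^k\le1+j+l<2^{k+1}}I_{jl}(x^{\mathrm T}b,s),\qquad(b,s)\in\mathcal B\times\mathcal S.$$
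By (S3), disjointness of the corrections and the proof of Lemma 2(b), $E|F_k|^2\le C2^{-2k}$. The Lipschitz constant of $F_k$ is at most $2^{C2^k}$. Each block is bounded by
$$C\sum_{j\le J}(v_j/B_j+e_j)\le CJ^{-2}/\epsilon.$$
To see the last inequality, note that the $e_j$ with $j\le J/4$ sum to $O(\epsilon^{-7/8})$, and that every other $e_j$ is $O(J^{-3}/\epsilon)$. Only blocks with $2^k\le CJ$ are nonempty. Hence (S10) gives
$$\sum_{k\ge k_0}E\sup|\mathbb E_nF_k|\le C2^{-k_0/2}+\frac{C}{J\epsilon n^{1/2}}=C2^{-k_0/2}+o(1).\tag{S11}$$

For fixed $k_0$ and large $n$, the sum of the first $k_0$ blocks does not depend on $n$. It forms a bounded Lipschitz class, which is Donsker with a continuous limit. Together with the summable $L^2$ bounds, this shows that $x\hat I$ converges in $L^2$. By (S11), $\mathbb E_n(x\hat I)$ converges weakly in $C(\mathcal B\times\mathcal S)^p$ to a centered Gaussian process with the limiting covariance. The Donsker class $\{\tau x:\tau\in\mathcal T\}$ can be included jointly.

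By (C2) and (C3), $\Psi$ is Lipschitz in $(b,s,\tau)$. By (S4), $\beta$ is therefore Lipschitz in $(s,\tau)$. By (C4), $\Gamma$ is a uniform limit of difference quotients of $\Psi$, so it is continuous. Its eigenvalues are at least $L^{-2}$. Finally, $E\hat\Psi(\beta)=O(\epsilon)=o(n^{-1/2})$. It follows that $-n^{1/2}\Gamma^{-1}\hat\Psi(\beta)$ converges weakly to $\mathbb G$.

*Proof of Theorem 2.* By (S6), $\sup|\hat\beta-\beta|=O_p(n^{-1/2})$. For $q=3$, the right side of (S5) tends to zero. With (C4) and Lemma 2(c), this gives
$$\hat\Psi(b)=\hat\Psi(\beta)+\Gamma(b-\beta)+o_p(n^{-1/2}),$$
uniformly over $(s,\tau)$ and $|b-\beta|=O_p(n^{-1/2})$. At $b=\beta-\Gamma^{-1}\hat\Psi(\beta)$, the right side is $o_p(n^{-1/2})$. This point lies in $\mathcal B$ with probability tending to one, so minimality gives $\hat\Psi(\hat\beta)=o_p(n^{-1/2})$. Applying the expansion at $b=\hat\beta$ proves (a). Part (b) follows from the convergence of the score. ∎

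*Proof of Theorem 3.* We have $\sup|\hat\Psi-\Psi|=O_p(n^{-1/2})$, so (C4) gives $\sup\|\hat\Gamma-\Gamma\|=o_p(1)$.

Multiplication by random signs preserves the bounds that led to (S11). For the first $k_0$ blocks, apply the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6). It states that, for a Donsker class, the centered process with random signs has conditionally the same weak limit as the empirical process. Letting $k_0\to\infty$ extends this to the full score. Asymptotic equicontinuity allows $\beta$ to be replaced by $\hat\beta$. Centering makes no asymptotic difference, because $E\hat\Psi(b)$ is uniformly $o_p(1)$ at $b=\hat\beta$. Hence $\mathbb G^*$ converges conditionally to $\mathbb G$.

The proof of Lemma 2(c) shows that $E_S\hat I\to1\{y(s)\le u\}$ in $L^1$. Conditioning on $(x,y)$ therefore gives
$$\operatorname{var}\phi(s,\tau)\succeq\tau(1-\tau)\Gamma^{-1}E(xx^{\mathrm T})\Gamma^{-1},$$
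which is positive definite. The supremum of the absolute value of a nondegenerate continuous centered Gaussian process on a compact set has a continuous distribution function (Gaenssler et al., 2007). So does $\iint|\mathbf C\mathbb G|^2$, which is a nontrivial weighted sum of independent $\chi^2_1$ variables. The coverage and size statements follow from the continuous mapping theorem.

Under a fixed alternative, $T_n/n$ converges in probability to $\iint|\mathbf C\beta-\mathbf c|^2>0$, while the critical value is $O_p(1)$. The test is therefore consistent. ∎

## References

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist. 39*, 2330–2355.

Candès, E. J. and D. L. Donoho (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math. 57*, 219–266.

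Gaenssler, P., P. Molnár, and D. Rost (2007). On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. *Results Math. 51*, 51–60.

Giles, M. B., T. Nagapetyan, and K. Ritter (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif. 3*, 267–295.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica 66*, 1327–1351.

Kassi, O. and V. Patilea (2025). Optimal inference for the mean of random functions. *arXiv 2504.11025*.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica 46*, 33–50.

Lin, X. and R. J. Carroll (2000). Nonparametric function estimation for clustered data when the predictor is measured without/with error. *J. Am. Statist. Assoc. 95*, 520–534.

Liu, Y., M. Li, and J. S. Morris (2020). On function-on-scalar quantile regression. *arXiv 2002.03355*.

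Ma, S., L. Yang, and R. J. Carroll (2012). A simultaneous confidence band for sparse longitudinal regression. *Statist. Sinica 22*, 95–122.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Berlin: Springer.

Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res. 63*, 1026–1043.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge Univ. Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, H., Z. Zhu, and J. Zhou (2009). Quantile regression in partially linear varying coefficient models. *Ann. Statist. 37*, 3841–3866.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika 90*, 43–52.

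Zheng, S., L. Yang, and W. Härdle (2014). A smooth simultaneous confidence corridor for the mean of sparse functional data. *J. Am. Statist. Assoc. 109*, 661–673.

Zhou, X., D. Kong, A. B. Kashlak, L. Kong, R. Karunamuni, and H. Zhu (2023). Functional response quantile regression model. *Statist. Sinica 33*, 2643–2667.
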